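# Thinned Star Sampling: $k$-th Powers of a Nonnegative Factorized Tensor from About $R^{k/4}$ Compound Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Star sampling locates large entries of a rank-$R$ CP tensor with nonnegative factors by drawing entries in proportion to their $k$-th power. It first builds $R^k$ compound nodes, one for each term of the expanded power. We ask how many nodes are needed when the sampler may reject. For every fixed $k\ge3$ and tensors of any order, we show that $\tilde O(R^{(k+1)/4})$ nodes and as many trials per sample suffice, with arbitrarily small error in total variation. An extra factor $R$ in both makes the sampler exact. The same method estimates the entrywise $\ell_k$ norm in time whose exponent in $R$ is $k/4+O(1)$, where Lewis weights give $k/2+O(1)$. More generally, $\tilde O(R^\alpha)$ nodes and $\tilde O(R^\beta)$ trials suffice whenever $\alpha\ge1$ and $\sqrt\alpha+\sqrt\beta\ge\sqrt{k+1}$. Conversely, no rejection sampler whose proposal is a mixture of product distributions achieves $\sqrt\alpha+\sqrt\beta<\sqrt{k+1}-1$ in the worst case. For such samplers we also show that the saving does not extend to powers of the magnitudes of signed entries.

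## 1 Introduction

A factorized tensor is often too large to list, and a recommender or a link predictor needs only its largest entries. Sampling can find them. Raising the entries to a power first concentrates the samples on the large ones, but it also enlarges the representation from which they are drawn. This paper studies how much of that enlargement is necessary.

A CANDECOMP/PARAFAC (CP) tensor of order $N$ is given by factor matrices $\boldsymbol A^{(n)}\in\mathbb R^{L_n\times R}$. Its entry at $\boldsymbol i=(i_1,\dots,i_N)$ is $x_{\boldsymbol i}=\sum_{r}\prod_n a^{(n)}_{i_nr}$. Put $L=\sum_nL_n$ and

$$y_{\boldsymbol ir}=\prod_{n=1}^N|a^{(n)}_{i_nr}|,\qquad \bar x_{\boldsymbol i}=\sum_{r=1}^Ry_{\boldsymbol ir},\qquad Z=\sum_{\boldsymbol i}\bar x_{\boldsymbol i}^{\,k},\qquad p(\boldsymbol i)=\frac{\bar x_{\boldsymbol i}^{\,k}}{Z}. \tag{1}$$

We assume $Z>0$. For nonnegative factors, $\bar x_{\boldsymbol i}=x_{\boldsymbol i}$ and $Z$ is the $k$-th power of the entrywise $\ell_k$ norm.

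The Core$^k$ method of [Lu *et al.*, 2017] samples from $p$. It calls the $R$ columns *core nodes* and creates a *compound node* for each of the $R^k$ tuples of columns. It draws a compound node and then draws the $N$ indices independently given that node. The result is a *star*. Preparing the nodes takes time of order $R^kL$, which is the heavy initialization reported in that work already at $k=3$.

Are all these nodes needed? We allow the sampler to reject stars, and we compare the number of nodes with the number of trials.

**Definition 1.** Let $F$ be a nonnegative tensor. An *$(M,C,\varepsilon)$-envelope* of $F$ is a sum $G$ of at most $M$ nonnegative rank-one tensors such that

$$\|G\|_1\le C\|F\|_1,\qquad \sum_{\boldsymbol i}\min(F_{\boldsymbol i},G_{\boldsymbol i})\ge(1-\varepsilon)\|F\|_1 .$$

Each rank-one term acts as a node. Section 3.1 shows that envelopes describe exactly the rejection samplers whose proposal is a mixture of product distributions, with $C$ essentially the number of trials per sample.

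Fix an integer $k\ge2$. Call a pair $\alpha,\beta\ge0$ *feasible* if, for every $\delta>0$, the entrywise $k$-th power of every CP tensor with $R$ nonnegative terms has an $(O(R^{\alpha+\delta}),O(R^{\beta+\delta}),1/8)$-envelope. Core$^k$ gives the pair $(k,0)$. The inequality $\bar x_{\boldsymbol i}^{\,k}\le R^{k-1}\sum_r y_{\boldsymbol ir}^k$ gives $(1,k-1)$. We prove that much better pairs lie between these two.

* **The trade-off.** A pair is feasible if $\alpha\ge1$ and $\sqrt\alpha+\sqrt\beta\ge\sqrt{k+1}$. It is infeasible if $\sqrt\alpha+\sqrt\beta<\sqrt{k+1}-1$. For $k\ge3$, the least feasible value of $\max(\alpha,\beta)$ lies in $[k/4,(k+1)/4]$. If $\beta=0$, then $\alpha\ge k$ is necessary (Theorems 1 and 3).
* **Running time.** For $k\ge3$, we sample from $p$ with error $\varepsilon$ in time $\tilde O(R^{(k+1)/4}(L+NR))$. We estimate $Z$ to relative error $O(\varepsilon)$ in time $\tilde O(R^{(k+1)/4}(L+NR/\varepsilon^2))$ (Theorem 1).
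* **Many users.** For $k\ge3$ and a nonnegative matrix $\boldsymbol A$, we build a summary that estimates $\|\boldsymbol A\boldsymbol v\|_k$ for any fixed nonnegative $\boldsymbol v$ in time $\tilde O(R^{(k+5)/4}/\varepsilon^2)$ (Theorem 2).
* **Limits.** Envelopes of $|x_{\boldsymbol i}|^k$ for signed factors have no comparable trade-off (Theorem 4). Exact computation of $Z$ is as hard as $k$-Orthogonal Vectors, and under Gap-ETH every algorithm needs an exponent linear in $k$ (Theorems 5 and 6).

The notation $\tilde O$ hides factors that depend only on $k$, and powers of $\log R$ and $\log(1/\varepsilon)$ whose degree depends on $k$. Our algorithms use unit-cost real arithmetic, including roots and uniform random numbers.

## 2 Related Work

Wedge sampling [Cohen and Lewis, 1999] draws entries of a nonnegative matrix product in proportion to their values. Diamond sampling [Ballard *et al.*, 2015] produces scores proportional to their squares. Core$^k$ [Lu *et al.*, 2017] extends both to all powers and orders, and shares pools of samples among users. For $k=2$, Gram matrices also give an exact sampler [Bharadwaj *et al.*, 2023]. The hardness of the underlying search problem is studied in [Sidiropoulos *et al.*, 2022].

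The best earlier approach to $Z$ that we know uses Lewis weights. They reduce a matrix with $R$ columns to $\tilde O(R^{k/2})$ weighted rows while preserving the $\ell_k$ norm of every linear combination to constant accuracy [Bourgain *et al.*, 1989; Cohen and Peng, 2015]. [Bhattacharyya *et al.*, 2026] apply the $\ell_1$ version one mode at a time to signed sums of product distributions. Their scheme with $\ell_k$ weights estimates $\sum_{\boldsymbol i}|x_{\boldsymbol i}|^k$ in time $R^{k/2+O(1)}\mathrm{poly}(L,1/\varepsilon)$, for arbitrary signs. Any summary that answers $\ell_k$ norm queries for general matrices needs $\tilde\Omega(R^{k/2})$ bits [Li *et al.*, 2019]. We halve the leading exponent for nonnegative factors by never reading a whole summary.

Several ingredients are borrowed. Splitting a moment into dyadic levels is familiar from [Indyk and Woodruff, 2005]. Taking all small subsets inside the parts of a partition is the classical construction of Turán systems [Sidorenko, 1995], and random tuples of coordinates drive the set similarity search of [Christiani and Pagh, 2017]. Balancing over levels gives an exponent $1/4$ for Gaussian kernel density estimation [Charikar *et al.*, 2020], where the parameter is the inverse density and not a rank. Trade-off curves of our shape occur in near neighbor search [Andoni *et al.*, 2017]. We have not found an earlier study of the trade-off between nodes and trials.

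## 3 Thinned Star Sampling

Suppose that an entry consists of about $t$ comparable terms. Core$^k$ reaches it through $t^k$ compound nodes, which is redundant when $t$ is large. We make two changes.

First, we keep only enough nodes to reach the entry a few times. Second, we let a node contain only $j\le k$ columns, and raise its edge weights to the power $k/j$. About $(R/t)^j$ such nodes suffice, and the shorter tuples cost a factor $t^{k-j}$ in rejections. For $t=R^\tau$ and $j\approx\tau k$, both quantities are about $R^{\tau(1-\tau)k}\le R^{k/4}$.

### 3.1 Sampling with an Envelope

Given an $(M,C,\varepsilon)$-envelope $G$ of $F$, one *trial* proceeds as follows.

1. Draw a rank-one term of $G$ in proportion to its mass.
2. Draw the $N$ indices independently, in proportion to the entries of that term's factors.
3. Accept $\boldsymbol i$ with probability $\min(1,F_{\boldsymbol i}/G_{\boldsymbol i})$.

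A trial succeeds with probability at least $(1-\varepsilon)/C$. The accepted index has law proportional to $\min(F,G)$. This law is pointwise at least $\min(F,G)/\|F\|_1$, so it is within $\varepsilon$ of $F/\|F\|_1$ in total variation.

Conversely, consider any rejection sampler whose proposal $q$ is a mixture of $M$ product distributions. Suppose that it accepts with probability at least $1/C$, by any rule, and that its output law $p'$ is within $\varepsilon$ of $F/\|F\|_1$. Then $p'\le Cq$ pointwise, so $C\|F\|_1\,q$ is an $(M,C,\varepsilon)$-envelope.

Our construction takes exponents $\alpha\ge1$ and $\beta\ge0$ satisfying

$$\frac{\alpha}{j+1}+\frac{\beta}{k-j}\ge1\qquad\text{for } j=1,\dots,k-1. \tag{2}$$

By the Cauchy–Schwarz inequality, $k+1$ times the left side is at least $(\sqrt\alpha+\sqrt\beta)^2$. Hence (2) holds whenever $\sqrt\alpha+\sqrt\beta\ge\sqrt{k+1}$. In particular, $\alpha=\beta=(k+1)/4$ is allowed for $k\ge3$. For $k=2$, the pair $(1,1/2)$ satisfies (2).

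> **Algorithm 1** Building the thinned nodes
>
> Given the factors, $\alpha$, and $\varepsilon\in(0,1/2]$, set $\Lambda=\lfloor\log_2R\rfloor+1$ and $m=\lceil 2k+8\ln(30/\varepsilon)\rceil$.
>
> For each level $t\in\{1,2,4,\dots,2^{\Lambda-1}\}$:
>
> 1. If $t<m$, set $j_t=b_t=1$. Otherwise set $b_t=\lfloor t/m\rfloor$, and let $j_t$ be the largest $j\in[k]$ with $(R/t)^j\le R^\alpha$.
> 2. Put each $r\in[R]$ into one of $b_t$ buckets, independently and uniformly.
> 3. Let $\mathcal J_t$ consist of all $j_t$-element subsets of the first bucket.
> 4. For each $J\in\mathcal J_t$, create a node with edge weights $e^{(n)}_{i_nJ}=\prod_{r\in J}|a^{(n)}_{i_nr}|^{k/j_t}$ and mass $(\Lambda t)^k\prod_n\|\boldsymbol e^{(n)}_{*J}\|_1$.
>
> *Exact variant:* set $m=2k$, and in step 3 take the $j_t$-element subsets of every bucket.

The value $j_t$ exists because $\alpha\ge1$. The nodes add up to the tensor

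$$G_{\boldsymbol i}=\sum_t(\Lambda t)^k\sum_{J\in\mathcal J_t}\ \prod_{r\in J}y_{\boldsymbol ir}^{\,k/j_t}. \tag{3}$$

### 3.2 Recovering the Scores of Core$^k$

Core$^k$ returns a pair $(\boldsymbol r,\boldsymbol i)$ with probability $y_{\boldsymbol ir_1}\cdots y_{\boldsymbol ir_k}/Z$, and computes a signed score from this pair. Given $\boldsymbol i\sim p$, we draw $r_1,\dots,r_k$ independently with probabilities $y_{\boldsymbol ir}/\bar x_{\boldsymbol i}$. This produces the same pair distribution in $O(NR)$ time for fixed $k$.

A sampler for $p$ therefore reproduces Core$^k$ for factors of any sign, and its procedures for extracting the top entries apply unchanged. For a run of $s$ samples, replacing $\varepsilon$ by $\varepsilon/s$ costs only powers of $\log s$.

### 3.3 Theoretical Analysis

We first show that $G$ dominates $\bar x^k$, and then that $G$ is small.

**Lemma 1.** *For every $\boldsymbol i$, we have $\Pr[G_{\boldsymbol i}<\bar x_{\boldsymbol i}^{\,k}]\le\varepsilon/30$. In the exact variant this probability is zero.*

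*Proof.* Sort the numbers $y_{\boldsymbol ir}$ as $y_{(1)}\ge\dots\ge y_{(R)}$. For a level $t$, the terms in positions $t,\dots,2t-1$ sum to at most $t\,y_{(t)}$. These $\Lambda$ blocks cover all positions, so some level satisfies $y_{(t)}\ge\bar x_{\boldsymbol i}/(\Lambda t)$. Let $S$ be the set of the first $t$ columns in this order.

If some $J\in\mathcal J_t$ lies inside $S$, then its term in (3) is at least $(\Lambda t)^ky_{(t)}^k\ge\bar x_{\boldsymbol i}^{\,k}$. For $t<m$ such a $J$ exists, because $\mathcal J_t$ contains every singleton.

For $t\ge m$, the number of elements of $S$ in the first bucket is binomial with mean $t/b_t\ge m\ge2j_t$. By the Chernoff bound, it is less than $j_t$ with probability at most $e^{-m/8}\le\varepsilon/30$. In the exact variant, some bucket always receives at least $t/b_t\ge j_t$ elements of $S$. □

**Lemma 2.** *Assume $\alpha\ge1$ and (2). Then, for every $\boldsymbol i$,*

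$$\mathbb E\sum_t|\mathcal J_t|\le\Lambda(2m)^kR^\alpha,\qquad \mathbb E\,G_{\boldsymbol i}\le\Lambda^{k+1}(2m)^kR^\beta\,\bar x_{\boldsymbol i}^{\,k}.$$

*For the exact variant, both bounds hold with an extra factor $R$.*

*Proof.* A level $t<m$ has $R\le R^\alpha$ nodes. It contributes at most $(\Lambda m)^k\sum_ry_{\boldsymbol ir}^k\le(\Lambda m)^k\bar x_{\boldsymbol i}^{\,k}$ to $G_{\boldsymbol i}$.

Let $t\ge m$ and $j=j_t$. Since $b_t\ge t/(2m)$, a fixed $j$-set belongs to $\mathcal J_t$ with probability $b_t^{-j}\le(2m/t)^j$. Thus

$$\mathbb E|\mathcal J_t|\le(2m)^j(R/t)^j\le(2m)^kR^\alpha .$$

The expected contribution of the level to $G_{\boldsymbol i}$ is at most

$$(\Lambda t)^k\Big(\frac{2m}{t}\Big)^j\Big(\sum_ry_{\boldsymbol ir}^{\,k/j}\Big)^j\le\Lambda^k(2m)^k\,t^{k-j}\,\bar x_{\boldsymbol i}^{\,k},$$

where we used $k/j\ge1$.

It remains to show $t^{k-j}\le R^\beta$. This is clear for $j=k$. Otherwise write $t=R^\tau$. The maximality of $j$ and (2) give

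$$1-\tau>\frac{\alpha}{j+1}\ge1-\frac{\beta}{k-j},$$

so $\tau(k-j)<\beta$. Summing over the $\Lambda$ levels proves both bounds. In the exact variant, each inclusion probability is multiplied by $b_t\le R$. □

**Theorem 1.** *Fix $k\ge2$, and let $\alpha\ge1$ and $\beta\ge0$ satisfy (2). Algorithm 1 runs in expected time $\tilde O(R^\alpha L)$, and each trial takes time $\tilde O(NR)$.*

1. *With probability at least $0.9$, $G$ is an $(\tilde O(R^\alpha),\tilde O(R^\beta),\varepsilon)$-envelope of $\bar x^k$. In that event, $\tilde O(R^\beta)$ expected trials give a sample within $\varepsilon$ of $p$ in total variation.*
2. *With probability at least $0.8$ overall, $\tilde O(R^\beta/\varepsilon^2)$ trials estimate $Z$ within a factor $1\pm2\varepsilon$.*
3. *The exact variant samples exactly from $p$. Its expected preprocessing time is $\tilde O(R^{\alpha+1}L)$, and it uses $\tilde O(R^{\beta+1})$ expected trials per sample.*

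*Proof.* Section 5 shows that a node costs $O(kL)$ time to prepare and that a trial costs $\tilde O(NR)$. Lemma 2 then gives the preprocessing times.

By Lemma 1, the uncovered mass $\sum_{\boldsymbol i}(\bar x_{\boldsymbol i}^{\,k}-G_{\boldsymbol i})_+$ has expectation at most $\varepsilon Z/30$. Apply Markov's inequality to this quantity, to the number of nodes, and to $\|G\|_1$. With probability at least $0.9$, $G$ is an $(M_0,C_0,\varepsilon)$-envelope, where

$$M_0=30\Lambda(2m)^kR^\alpha,\qquad C_0=30\Lambda^{k+1}(2m)^kR^\beta .$$

Section 3.1 now gives part 1.

For part 2, condition on this event. A trial succeeds with probability $\rho=Z'/\|G\|_1$, where $Z'=\sum_{\boldsymbol i}\min(\bar x_{\boldsymbol i}^{\,k},G_{\boldsymbol i})\in[(1-\varepsilon)Z,Z]$. Hence $\rho\ge1/(2C_0)$. The number $\|G\|_1$ is the sum of the node masses, which we know.

Run $T=\lceil20C_0/\varepsilon^2\rceil$ trials, and return $\|G\|_1$ times the accepted fraction. By Chebyshev's inequality, the result is outside $(1\pm\varepsilon)Z'$ with probability at most $1/(T\rho\varepsilon^2)\le0.1$.

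For part 3, we always have $G\ge\bar x^k$. Accepted indices therefore have law $p$, and the expected number of trials is $\mathbb E\|G\|_1/Z$. □

For $k=3$, for example, preprocessing takes time $\tilde O(RL)$, which is nearly linear in the input size.

## 4 Sampling for Recommender Systems

Replace the first factor matrix by a single row $\boldsymbol v\in\mathbb R^R$ that describes a user. Let $Z_{\boldsymbol v}$ be the corresponding quantity in (1). For $N=2$ and nonnegative data, $Z_{\boldsymbol v}=\|\boldsymbol A^{(2)}\boldsymbol v\|_k^k$.

The families $\mathcal J_t$ do not depend on the factor values, so they serve every user. We can therefore attach a pool of samples to each thinned node, as [Lu *et al.*, 2017] do for their compound nodes.

**Theorem 2.** *Under the assumptions of Theorem 1, one can build from $\boldsymbol A^{(2)},\dots,\boldsymbol A^{(N)}$ a summary of $\tilde O(R^{\alpha+\beta+1}/\varepsilon^2)$ numbers in expectation with the following property. For each fixed $\boldsymbol v$, the summary alone gives $Z_{\boldsymbol v}$ within a factor $1\pm2\varepsilon$, with probability at least $0.8$, in expected time $\tilde O(R^\alpha+R^{\beta+1}/\varepsilon^2)$.*

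*Proof.* Run Algorithm 1 on modes $2,\dots,N$, and store the buckets and node masses. For each node of positive mass, draw $T$ independent tuples $(i_2,\dots,i_N)$ from its product distribution. For each tuple, store the vector $\big(\prod_{n\ge2}|a^{(n)}_{i_nr}|\big)_{r\in[R]}$.

Given $\boldsymbol v$, multiply the mass of each node $(t,J)$ by $\prod_{r\in J}|v_r|^{k/j_t}$. This gives exactly the masses that Algorithm 1 would compute for this user, and the law of the indices given a node is unchanged. If all masses vanish, return zero.

Otherwise run $T$ trials. Each time a node is drawn, read the next unused vector in its pool. No pool runs out, and the trials are independent with the required law. Multiplying a stored vector entrywise by $|\boldsymbol v|$ gives all $y_{\boldsymbol ir}$, so a trial takes time $\tilde O(R)$. The proof of Theorem 1(2) now applies. □

For $k\ge3$ and $\alpha=\beta=(k+1)/4$, the summary has size $\tilde O(R^{(k+3)/2}/\varepsilon^2)$ and the query time is $\tilde O(R^{(k+5)/4}/\varepsilon^2)$. For $k\ge6$ and constant $\varepsilon$, a query is polynomially faster than reading a summary of size $R^{k/2}$.

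## 5 Implementation Details

The edge weights of one node take $O(kL)$ operations. We store an alias table for each mode of each node, and one more for the node masses. Drawing a star then takes $O(N)$ time.

The acceptance test must not scan the nodes, since that would multiply the two costs we have balanced. The buckets avoid this scan. We first compute all $y_{\boldsymbol ir}$ in $O(NR)$ time. At level $t$, the inner sum in (3) is the elementary symmetric polynomial of degree $j_t$ in the numbers $y_{\boldsymbol ir}^{k/j_t}$ of the first bucket. In the exact variant it is a sum of such polynomials over the buckets.

The usual recurrence evaluates these polynomials in $O(kR)$ operations per level. Thus $G_{\boldsymbol i}$ costs $O(NR+k\Lambda R)$ operations, however many nodes there are.

## 6 Lower Bounds

We use one elementary moment bound. If $X$ is a sum of independent indicator variables with mean at most $\mu$, then

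$$\mathbb EX^k\le(\mu+k)^k. \tag{4}$$

To see this, expand $X^k$ and sum over the $k$ indices from last to first. Each index either repeats one of fewer than $k$ earlier indices, or is new and contributes at most $\mu$ in total.

### 6.1 Covering a Code by Products

The next lemma applies to all envelopes, including those unrelated to the given factors. Its Hölder step is a Loomis–Whitney type inequality; see [Finner, 1992].

**Lemma 3.** *Let $F$ be a nonnegative tensor of order $N$, and let $1\le d<N$. Suppose that $F$ is constant and positive on a set $W$ that carries at least a quarter of its mass. Suppose also that any $d$ coordinates determine an element of $W$. Then every $(M,C,1/8)$-envelope of $F$ satisfies*

$$M^{N-d}C^d\ge8^{-N}|W|^{N-d}.$$

*Proof.* Scale so that $F=1$ on $W$. Then $\|F\|_1\le4|W|$, and the uncovered mass is at most $|W|/2$. Put $\theta=d/N$.

Consider a nonnegative rank-one tensor $Q=g_1\circ\dots\circ g_N$. Let $I$ range over the $N$ cyclic intervals of length $d$ in $[N]$. Each mode lies in $d$ of these intervals. Hölder's inequality gives

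$$\sum_{\boldsymbol i\in W}Q_{\boldsymbol i}^\theta=\sum_{\boldsymbol i\in W}\prod_I\Big(\prod_{n\in I}g_n(i_n)\Big)^{1/N}\le\prod_I\Big(\sum_{\boldsymbol i\in W}\prod_{n\in I}g_n(i_n)\Big)^{1/N}.$$

The projection of $W$ to $I$ is injective, so the last inner sum is at most $\prod_{n\in I}\|g_n\|_1$. Hence $\sum_{\boldsymbol i\in W}Q_{\boldsymbol i}^\theta\le\|Q\|_1^\theta$.

Write the envelope as $G=Q_1+\dots+Q_M$. Pointwise, $\min(1,G)\le G^\theta\le\sum_\nu Q_\nu^\theta$. By concavity,

$$\frac{|W|}2\le\sum_\nu\|Q_\nu\|_1^\theta\le M^{1-\theta}\|G\|_1^\theta\le M^{1-\theta}(4C|W|)^\theta .$$

Raising this to the power $N$ proves the lemma. □

### 6.2 Optimality of the Trade-off

**Theorem 3.** *Every feasible pair satisfies*

$$(u+d)\Big(\frac\alpha d+\frac\beta u\Big)\ge k-u+1\qquad\text{for all integers } 1\le u\le k,\ d\ge1. \tag{5}$$

*In particular:*

1. *$\alpha+\beta\ge k/2$, already for matrices.*
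2. *If $\beta=0$, then $\alpha\ge k$.*
3. *$\sqrt\alpha+\sqrt\beta\ge\sqrt{k+1}-1$.*

*Proof.* Put $N=u+d$ and $h=k-u+1$. Let $q$ be a large prime. Take a Vandermonde matrix $H\in\mathbb F_q^{u\times N}$ in which any $u$ columns are independent. Its kernel $\mathcal C$ has $q^d$ elements. Set $P=k^2q^u$, and choose $z_1,\dots,z_P\in\mathbb F_q^h$ independently and uniformly.

Each mode is indexed by $\mathbb F_q^h$. The columns are the pairs $(\sigma,c)\in[P]\times\mathcal C$, so $R=k^2q^N$. Define

$$a^{(n)}_{i_n,(\sigma,c)}=\mathbf 1\big[\langle i_n,z_\sigma\rangle=c_n\big].$$

Regard $\boldsymbol i$ as the $N\times h$ matrix with rows $i_1,\dots,i_N$, and let $D=H\boldsymbol i$. The entry at $\boldsymbol i$ counts the $\sigma$ with $\boldsymbol iz_\sigma\in\mathcal C$. It therefore equals

$$x(D)=|\{\sigma:Dz_\sigma=0\}|.$$

Every $D\in\mathbb F_q^{u\times h}$ arises from exactly $q^{dh}$ index tuples. Let $W$ be the set of tuples with $D=0$. The tensor equals $P$ on $W$. Any $d$ rows determine an element of $W$, because the other $u$ columns of $H$ are independent.

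We next bound the mass outside $W$. If $D$ has rank $\rho\ge1$, then $x(D)$ is binomial with mean $Pq^{-\rho}\ge k^2$. By (4),

$$\mathbb E\,(x(D)/P)^k\le(1+1/k)^kq^{-\rho k}\le e\,q^{-\rho k}.$$

Choosing first the column space and then the columns shows that at most $(1+O(1/q))\,q^{\rho(u-\rho)+\rho h}$ matrices have rank $\rho$. Since $u+h-k=1$,

$$\mathbb E\sum_{D\ne0}\Big(\frac{x(D)}P\Big)^k\le e\,(1+O(1/q))\sum_{\rho=1}^uq^{\rho(1-\rho)}\le3$$

for large $q$. Fix vectors $z_\sigma$ for which the sum on the left is at most $3$. Then $W$ carries at least a quarter of the mass of $x^k$.

Lemma 3 gives $M^uC^d\ge8^{-N}q^{hdu}$ for every $(M,C,1/8)$-envelope. Letting $q\to\infty$, we obtain $N(\alpha u+\beta d)\ge hdu$, which is (5).

Part 1 is the case $u=d=1$. Part 2 follows from $u=1$ and $d\to\infty$.

For part 3, we may increase both exponents slightly and assume $\alpha,\beta>0$. The claim is immediate if $\beta\ge k$. Otherwise choose $u=\lceil\sqrt\beta\rceil\le k$ and $d=\lceil u\sqrt{\alpha/\beta}\rceil$. Then

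$$(u+d)\Big(\frac\alpha d+\frac\beta u\Big)=\alpha+\beta+\frac{\alpha u}d+\frac{\beta d}u\le(\sqrt\alpha+\sqrt\beta)^2+\frac\beta u .$$

Both $\beta/u$ and $u-1$ are at most $\sqrt\beta$. So (5) gives $k\le(\sqrt\alpha+\sqrt\beta)^2+2\sqrt\beta$, and hence $k+1\le(\sqrt\alpha+\sqrt\beta+1)^2$. □

Part 2 shows that Core$^k$ has the optimal exponent among star samplers that use only $R^{o(1)}$ trials per sample.

### 6.3 Signed Entries

For signed factors, one may want to sample from $|x_{\boldsymbol i}|^k$, which differs from the Core$^k$ distribution $p$. For this target, a polynomial number of nodes cannot bring the trial exponent below $k/2$ at all orders.

**Theorem 4.** *For all $N\ge2$ and $R\ge2k$, there is a CP tensor with $R$ terms and factor entries $\pm1$ such that every $(M,C,1/8)$-envelope of $|x|^k$ satisfies*

$$C\,M^{1/(N-1)}\ge\tfrac1{128}(R/k)^{k/2}.$$

*Proof.* Let $h=\lfloor\log_2(R/k)^{k/2}\rfloor$, and index every mode by $\mathbb F_2^h$. Choose independent uniform $z_1,\dots,z_R\in\mathbb F_2^h$, and set $a^{(n)}_{i_nr}=(-1)^{\langle i_n,z_r\rangle}$. An entry depends only on $D=i_1+\dots+i_N$, and all values of $D$ occur equally often.

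For $D=0$ the entry is $R$. For $D\ne0$ it is a sum of $R$ independent signs, so its $k$-th absolute moment is at most $(kR)^{k/2}$ by Khintchine's inequality. These moments sum over $D\neq0$ to at most $2^h(kR)^{k/2}\le R^k$. For some choice of the $z_r$, the set $W=\{\boldsymbol i:D=0\}$ therefore carries at least half of the mass.

Lemma 3 with $d=N-1$ gives $MC^{N-1}\ge8^{-N}2^{h(N-1)}$. Take $(N-1)$-th roots, and use $8^{N/(N-1)}\le64$ and $2^h\ge(R/k)^{k/2}/2$. □

### 6.4 Arbitrary Algorithms

Core$^k$ computes $Z$ exactly during initialization. This step alone appears to force the exponent $k$, even though Theorem 1 samples exactly with exponent $k/4+O(1)$.

In $k$-Orthogonal Vectors, we are given sets $V_1,\dots,V_k\subseteq\{0,1\}^N$ of size $n$. We must decide whether one vector can be chosen from each set so that no coordinate is $1$ in all of them. An $n^{k-\delta}\mathrm{poly}(N)$ algorithm with $\delta>0$ would refute the Strong Exponential Time Hypothesis, by the reduction of [Williams, 2005].

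**Theorem 5.** *Let $0<\delta\le1$. Suppose that $Z$ can be computed exactly for nonnegative $B$-bit integer factors with two rows each in time $R^{k-\delta}\mathrm{poly}(N,B)$. Then $k$-Orthogonal Vectors can be solved in time $n^{k-\delta}\mathrm{poly}(N)$.*

*Proof.* For nonempty $S\subseteq[k]$, use the disjoint union of the sets $V_l$, $l\in S$, as columns. In mode $\nu$, let the first row be constantly $\lambda$, and let the second row list the $\nu$-th coordinates. Then

$$Z=\sum_{v^1,\dots,v^k}\ \prod_{\nu=1}^N\big(\lambda^k+v^1_\nu\cdots v^k_\nu\big).$$

Inclusion–exclusion over $S$ retains the tuples that use each set once. It gives $k!\sum_{o=0}^N n_o\,\xi^{N-o}(\xi+1)^o$, where $\xi=\lambda^k$ and $n_o$ counts the choices with exactly $o$ common ones. These $N+1$ polynomials in $\xi$ are linearly independent and have degree at most $N$. The values $\lambda=1,\dots,N+1$ therefore determine $n_0$. □

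Finally, approximation cannot remove the linear growth of the exponent. Randomized Gap-ETH [Dinur, 2016; Manurangsi and Raghavendra, 2017] asserts that there are $\eta,\gamma>0$ with the following property. No randomized $O(2^{\eta n})$-time algorithm distinguishes satisfiable 3-CNF formulas with $n$ variables and $O(n)$ clauses from those in which every assignment violates at least a $\gamma$ fraction of the clauses. The proof below uses the randomized product technique of [Berman and Schnitger, 1992].

**Theorem 6.** *Under randomized Gap-ETH, there is $\kappa>0$ such that the following holds for every fixed $k\ge1/\kappa$. For $0/1$ factors with two rows each, no randomized $R^{\kappa k}\mathrm{poly}(N)$-time algorithm estimates $Z$ within a factor $2$, or samples within $1/8$ of $p$ in total variation.*

*Proof.* We may assume $\gamma\le1/4$. Let $\ell=\lceil2n/(\gamma k)\rceil$. Draw $P=2^\ell$ independent lists, each of $\ell$ independent uniform clauses. For an assignment $\boldsymbol i\in\{0,1\}^n$, let $x_{\boldsymbol i}$ count the lists whose clauses it all satisfies.

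A list involves at most $3\ell$ variables, so its indicator is a sum of at most $8^\ell$ rank-one $0/1$ tensors. Thus $N=n$ and $R\le16^\ell=O(2^{8n/(\gamma k)})$.

Call an assignment *bad* if it violates at least a $\gamma$ fraction of the clauses. For a bad assignment, $x_{\boldsymbol i}$ is binomial with mean at most $\mu=P(1-\gamma)^\ell$, and $\mu\ge k$ for large $n$. By (4), the expected sum of $x_{\boldsymbol i}^k$ over the bad assignments is at most

$$2^n(2\mu)^k\le2^{n+k-\gamma\ell k}P^k\le2^{k-n}P^k .$$

By Markov's inequality, this sum is $o(P^k)$ with probability $1-o(1)$.

If all assignments are bad, then $Z=o(P^k)$. If the formula is satisfiable, then $Z\ge P^k$, and a sample from $p$ is bad with probability $o(1)$. Either an estimate or a sample therefore decides the gap problem. With $\kappa=\eta\gamma/9$, the total time is $2^{8\eta n/9}\mathrm{poly}(n)$, a contradiction. □

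## 7 Conclusion

For nonnegative factors and fixed $k\ge3$, about $R^{k/4}$ compound nodes and as many trials suffice for $k$-th power sampling. Among rejection samplers with product-mixture proposals, the best balanced exponent lies between $k/4$ and $(k+1)/4$. After dividing the exponents by $k$, their whole trade-off converges to the curve $\sqrt\alpha+\sqrt\beta=1$ as $k\to\infty$.

These results are asymptotic in $R$. The hidden logarithmic factors are large, we have run no experiments, and we claim no speedup at ranks such as $64$. For arbitrary algorithms we prove only a conditional exponent $\Omega(k)$, and it remains open whether the constant $1/4$ is optimal there. For signed magnitudes, Theorem 4 shows that passing the exponent $k/2$ requires something other than rejection from a polynomial-size mixture of products.

## References

[Andoni *et al.*, 2017] A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. In *SODA*, 2017.

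[Ballard *et al.*, 2015] G. Ballard, T. G. Kolda, A. Pinar, and C. Seshadhri. Diamond sampling for approximate maximum all-pairs dot-product (MAD) search. In *ICDM*, 2015.

[Berman and Schnitger, 1992] P. Berman and G. Schnitger. On the complexity of approximating the independent set problem. *Information and Computation*, 96, 1992.

[Bharadwaj *et al.*, 2023] V. Bharadwaj, O. A. Malik, R. Murray, L. Grigori, A. Buluç, and J. Demmel. Fast exact leverage score sampling from Khatri-Rao products with applications to tensor decomposition. In *NeurIPS*, 2023.

[Bhattacharyya *et al.*, 2026] A. Bhattacharyya, G. Cormode, Y. Fu, and K. S. Meel. Total variation distance estimation through domain reduction. arXiv:2609.18707, 2026.

[Bourgain *et al.*, 1989] J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. *Acta Mathematica*, 162, 1989.

[Charikar *et al.*, 2020] M. Charikar, M. Kapralov, N. Nouri, and P. Siminelakis. Kernel density estimation through density constrained near neighbor search. In *FOCS*, 2020.

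[Christiani and Pagh, 2017] T. Christiani and R. Pagh. Set similarity search beyond MinHash. In *STOC*, 2017.

[Cohen and Lewis, 1999] E. Cohen and D. D. Lewis. Approximating matrix multiplication for pattern recognition tasks. *Journal of Algorithms*, 30, 1999.

[Cohen and Peng, 2015] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *STOC*, 2015.

[Dinur, 2016] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*, 2016.

[Finner, 1992] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20, 1992.

[Indyk and Woodruff, 2005] P. Indyk and D. P. Woodruff. Optimal approximations of the frequency moments of data streams. In *STOC*, 2005.

[Li *et al.*, 2019] Y. Li, R. Wang, and D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. arXiv:1904.05543, 2019.

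[Lu *et al.*, 2017] Z. Lu, Y. Hu, and B. Zeng. Sampling for approximate maximum search in factorized tensor. In *IJCAI*, 2017.

[Manurangsi and Raghavendra, 2017] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP*, 2017.

[Sidiropoulos *et al.*, 2022] N. D. Sidiropoulos, P. Karakasis, and A. Konar. Minimizing low-rank models of high-order tensors: Hardness, span, tight relaxation, and applications. arXiv:2210.11413, 2022.

[Sidorenko, 1995] A. Sidorenko. What we know and what we do not know about Turán numbers. *Graphs and Combinatorics*, 11, 1995.

[Williams, 2005] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348, 2005.
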